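\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{defi}{Definition}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sr}{\mathbb{S}_r}
\newcommand{\tO}{\widetilde O}
\newcommand{\bchi}{\bar\chi}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\osr}{osr}

\begin{document}
\title{Positivity Beats Parameter Counting in the Tomography of Matrix Product Density Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A matrix product operator (MPO) with bond dimension $r$ on $n$ qudits of dimension $d$ has about $nd^2r^2$ parameters. The best known guarantees for learning such a state to Frobenius error $\epsilon$ use about $nd^2r^2/\epsilon^2$ copies. They treat the state as an arbitrary Hermitian MPO, since positivity does not lower the number of parameters.

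We show that positivity does lower the number of copies. Every MPO state can be recovered from $\tO(ndr/\epsilon^4)$ single-shot Haar random measurements, with no assumption on its rank, correlations or purification. At fixed accuracy this is a quadratic saving in both $d$ and $r$. For qubits we prove a matching lower bound at every small $\epsilon$, valid for all adaptive single-copy protocols. The sample complexity is therefore $\min\{nr/\epsilon^4,\,nr^2/\epsilon^2\}$ up to logarithmic factors, and the parameter count gives the right answer only below the threshold $\epsilon\approx r^{-1/2}$. The main step is a bound on the metric entropy of positive MPOs that is linear in the bond dimension.
\end{abstract}

\section{Introduction}

Quantum state tomography (QST) of $n$ qudits takes exponentially many copies unless the state has structure. For mixed states on a line, the standard structure is that of a matrix product operator (MPO) with a small bond dimension $r$. Qin, Jameson, Gong, Wakin and Zhu \cite{QJGWZ} proved that $\tO(n^3d^2r^2/\epsilon^2)$ copies, measured in Haar random bases, determine any such state to Frobenius error $\epsilon$. Later work reduced this to $O(nd^2r^2\log n/\epsilon^2)$ \cite{QJ2,PCS}. This matches the number of parameters and is regarded as the benchmark for sample efficiency.

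These results are proved by covering all Hermitian MPOs. Both \cite{QJGWZ} and \cite{QJ2} observe that requiring the operator to be positive semidefinite (PSD) hardly changes the number of degrees of freedom. This is true, because every small Hermitian perturbation of the maximally mixed state is PSD. Such perturbations, however, are invisible in the Frobenius norm. At the other extreme, a pure state with MPO bond dimension $r$ is a matrix product state (MPS) with bond dimension $\sqrt r$, and has only $O(ndr)$ parameters. It is not clear which count governs the states in between.

\smallskip
\noindent\fbox{\parbox{0.98\linewidth}{\centering {\bf Question}: At a given Frobenius accuracy, does positivity make an MPO cheaper to learn than its parameter count suggests, and by how much?}}

\subsection{Main results}

The answer is yes, and for qubits we determine the saving up to logarithmic factors.

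\begin{theorem}[informal version of Theorems \ref{thm:upper} and \ref{thm:lower}]
Every $n$-qudit MPO state with bond dimension $r$ can be recovered to Frobenius error $\epsilon$ from
\[
\tO\Big(\min\Big\{\frac{ndr}{\epsilon^4},\ \frac{nd^2r^2}{\epsilon^2}\Big\}\Big)
\]
single-shot Haar random measurements. Up to logarithmic factors, no adaptive single-copy protocol does better if $d$ is bounded, or if $d$ is arbitrary and $\epsilon\ge r^{-1/4}$.
\end{theorem}

{\it The first contribution, in Section \ref{sec:cover}, is that the physical MPOs have an $\epsilon$-net of size $\exp(\tO(ndr/\epsilon^2))$.} At any fixed resolution, they thus have about the same entropy as the pure states among them.

{\it The second contribution, in Section \ref{sec:recovery}, is the resulting recovery guarantee and a matching lower bound.} The lower bound comes from a subspace of dimension about $nr/\log r$ on which every state of rank at most $r/32$ is an MPO with bond dimension $r$. In particular, the factor $\epsilon^{-4}$ cannot be improved.

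\subsection{Related work}

Covering numbers for tensor trains, proportional in the exponent to the parameter count, appear in \cite{RSS,QJGWZ}. The Cram\'er--Rao bound of \cite{QJ2} also scales as $nd^2r^2$. It concerns unbiased estimators and the trace norm, so it does not conflict with our result. Models that are positive by construction are analyzed in \cite{Fact}, by counting the parameters of a factor. This does not cover all MPO states, since the bond dimension of a purification cannot be bounded in terms of $r$ \cite{DSPC}. The approximate purifications of \cite{DKN} have bond dimensions controlled by a gauge function related to the robustness of entanglement, rather than by $r$. For low-rank states, positivity is known to help with identifiability \cite{KBD}.

We borrow several ideas. Our estimator is the projected classical shadow of \cite{HKP,PCS}, with the projection taken onto a net. Sweeping along the chain while keeping a small subspace is the method of MPS tomography \cite{Cramer,Bakshi}, and our subspaces resemble MPS tangent spaces \cite{Haegeman}. Lemma \ref{lem:three} is a form of the weak monotonicity inequality of Lin, Kim and Hsieh \cite{LKH}. Maurey's empirical method \cite{Carl} was used in tomography by Liu \cite{Liu}. Our lower bound is a reduction to the low-rank bound of Nayak and Zhou \cite{NZ}.

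\subsection{Notation}

The spectral, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$, and $\langle X,Y\rangle=\tr(X^\dagger Y)$. We identify a subspace with its orthogonal projector $P$ and write $P^\perp=I-P$. Tensor factors equal to the identity are omitted, and the rank of an operator is computed on the sites where it is defined. Marginals are written $\rho_A$, $\rho_{\le\ell}$, and so on. We write $a\lesssim b$ if $a\le Cb$ for a universal constant $C$. The notation $\tO$ hides a fixed power of $\log(ndr/\epsilon)$ unless another logarithm is specified. Throughout, $n,d\ge2$.

\section{Basic concepts}

\subsection{Physical MPOs}

The \emph{operator Schmidt rank} $\osr(W)$ of a bipartite operator is the least number of terms in a decomposition $W=\sum_\alpha a_\alpha\otimes b_\alpha$. It is subadditive and submultiplicative, and multiplication by product operators does not increase it. If $W$ is Hermitian, a real singular value decomposition gives two orthogonal families of Hermitian matrices with
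\begin{equation}\label{eq:schmidt}
W=\sum_\alpha a_\alpha\otimes b_\alpha,\qquad \sum_\alpha\|a_\alpha\|_F^2=\sum_\alpha\|b_\alpha\|_F^2\le\sqrt{\osr(W)}\,\|W\|_F .
\end{equation}
Cut $\ell$ of the chain separates the sites $\le\ell$ from the sites $>\ell$. An operator is an MPO with bond dimension at most $r$ exactly when its operator Schmidt rank is at most $r$ at every cut \cite[Sec.~II]{QJGWZ}. We study
\[
\Sr=\{\rho\in\C^{d^n\times d^n}:\ \rho\succeq0,\ \tr\rho=1,\ \osr(\rho)\le r\text{ at every cut}\}.
\]
Let $\mathcal N(\Sr,\epsilon)$ be the least size of a subset of $\Sr$ that is an $\epsilon$-net in the Frobenius norm.

\subsection{Measurements}

A \emph{single-shot Haar random measurement} measures one copy in a fresh Haar random basis and records the observed basis vector $\phi$. For a state $\rho$, this vector has density $d^n\phi^\dagger\rho\phi$ with respect to the uniform measure on the sphere, and $(d^n+1)\phi\phi^\dagger-I$ has mean $\rho$ \cite{HKP}. An \emph{adaptive single-copy protocol} applies an arbitrary POVM to each copy, chosen using all earlier outcomes.

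\section{Covering number of physical MPOs}\label{sec:cover}

\begin{theorem}\label{thm:cover}
For all $n,d,r$ and $0<\epsilon\le1$,
\[
\log\mathcal N(\Sr,\epsilon)=\tO\big(\min\{ndr/\epsilon^2,\ nd^2r^2\}\big).
\]
\end{theorem}

\subsection{Challenge: low rank is not enough}

Every state is $\epsilon$-close to a matrix of rank $\lceil\epsilon^{-2}\rceil$, but this does not explain Theorem \ref{thm:cover}. Let $e$ be a unit product vector and $\psi\perp e$ a unit MPS with bond dimension $r/2$. Then $(\psi e^\dagger+e\psi^\dagger)/2$ has rank two, trace norm one and bond dimension at most $r$. Yet it displays, at constant Frobenius scale, all of the roughly $ndr^2$ parameters of $\psi$.

In a PSD matrix, such an off-diagonal term must be supported by diagonal blocks. We therefore bound the complexity of the \emph{range} of $\rho^{1/2}$, which can be done one diagonal block at a time. We measure it by $\|G^\dagger\rho^{1/2}\|_F^2=\tr(G^\dagger\rho G)$ for a Gaussian matrix $G$.

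\subsection{A single cut}

\begin{defi}
For $\chi\ge1$, a PSD operator $\sigma$ on $A\otimes B$ is \emph{$\chi$-flat} if
\[
\osr(\sigma)\le r,\qquad \tr\sigma\le1,\qquad \|\sigma_A\|,\|\sigma_B\|\le1/\chi,\qquad\|\sigma\|\le r/\chi^2 .
\]
\end{defi}

\begin{proposition}\label{prop:cut}
Let $s\ge\max\{\chi,\dim A\}$ be an integer, and let $B$ have any finite dimension. Let $G$ have $k$ independent $\mathcal{CN}(0,T)$ columns in $A\otimes B$, where $T\preceq I$ and $\tr_BT\preceq sI$. Then
\[
\E\sup_{\sigma\ \chi\text{-flat}}\tr(G^\dagger\sigma G)=\tO(k+sr/\chi),
\]
where $\tO$ hides a power of $\log(2sr)$.
\end{proposition}

The proof is in Appendix \ref{app:cut}. We will apply this with $s\approx d\chi$ on average, so that a cut costs $dr$ whatever the value of $\chi$.

\subsection{Decomposing the chain into flat pieces}

The next result splits $\rho^{1/2}$ into flat pieces, one for each cut and each dyadic scale. At each scale the weights of the $n$ pieces sum to a constant. This keeps the final bound linear in $n$.

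\begin{proposition}\label{prop:chain}
Let $J\ge1$ and $\bchi=2^J$, and let $\tO$ hide a power of $\log(n\bchi)$. To each $\rho\in\Sr$ one can assign, for $0\le i\le J$ and $1\le\ell\le n$, projectors $U_i$ on the whole chain, $Q_{i,\ell}$ on the sites $\le\ell$ and $F_{i,\ell}$ on the sites $>\ell$, and weights $t_{i,\ell}>0$, with the following properties.
\begin{enumerate}
\item[(a)] $\rank Q_{i,\ell}=\tO(d2^i)$ and $\rank U_i=\tO(nd4^i)$. For $i<J$, $\sum_\ell\|Q_{i,\ell}(\tr_{>\ell}U_{i+1})Q_{i,\ell}\|=\tO(nd2^i)$.
\item[(b)] $\sum_\ell t_{i,\ell}\le2$, and $(Q_{i,\ell}\otimes F_{i,\ell})\rho(Q_{i,\ell}\otimes F_{i,\ell})/(6t_{i,\ell})$ is $2^i$-flat at cut $\ell$.
\item[(c)] Put $\Pi_i=U_J\cdots U_i$ and $\Psi=\Pi_0+\sum_{i<J}\sum_\ell\Pi_{i+1}(Q_{i,\ell}\otimes F_{i,\ell})$. Then $\|(I-\Psi)\rho^{1/2}\|\le(8J+12)\sqrt r/\bchi$.
\item[(d)] As $\rho$ ranges over $\Sr$, the tuple $(U_i,Q_{i,\ell})_{i,\ell}$ takes at most $\exp(\tO(nd\bchi^2))$ values.
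\end{enumerate}
\end{proposition}

The proof is in Appendix \ref{app:chain}. Part (c) lets us stop at $\bchi\approx\sqrt r/\epsilon$, so the count in (d) is linear in $r$.

\subsection{Proof of Theorem \ref{thm:cover}}

The bound $\tO(nd^2r^2)$ follows from the covering number of unit-norm MPOs \cite[Lemma 4]{QJGWZ} and a grid for the norm. We may therefore assume that $k:=\lceil\epsilon^{-2}\rceil\le dr$. After rescaling $\epsilon$, it suffices to construct an $8\epsilon$-net.

Take the least $J$ with $(8J+12)\sqrt r/2^J\le\epsilon$, so that $\bchi=\tO(\sqrt r/\epsilon)$. By Proposition \ref{prop:chain}(d), the value of $(U_i,Q_{i,\ell})_{i,\ell}$ divides $\Sr$ into $\exp(\tO(ndr/\epsilon^2))$ classes. Fix one class.

For $\rho$ in this class, let the columns of $V$ be its top $k$ eigenvectors, padded with zeros if necessary. Put $Y=\rho V$ and $Y_0=\Psi\rho V$. Since $\|\rho^{1/2}V\|_F\le1$, part (c) gives $\|Y-Y_0\|_F\le\epsilon$. The remaining eigenvalues of $\rho$ are at most $1/k$ and sum to at most one, so $\|\rho-(YY^\dagger)^{1/2}\|_F\le\epsilon$. By (F5) of Appendix \ref{app:aux}, two states whose matrices $Y_0$ lie in a common Frobenius ball of radius $\epsilon$ are at distance at most $4\sqrt2\epsilon+2\epsilon\le8\epsilon$. It remains to cover the matrices $Y_0$.

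Let $G$ be a $d^n\times k$ standard complex Gaussian matrix. For $i<J$, the columns of $G_{i,\ell}=Q_{i,\ell}\Pi_{i+1}^\dagger G$ have covariance
\[
Q_{i,\ell}\Pi_{i+1}^\dagger\Pi_{i+1}Q_{i,\ell}\preceq Q_{i,\ell}U_{i+1}Q_{i,\ell}.
\]
Hence Proposition \ref{prop:cut} applies to $G_{i,\ell}$ with $A=Q_{i,\ell}$, $\chi=2^i$ and
\[
s_{i,\ell}=\big\lceil\max\{2^i,\ \rank Q_{i,\ell},\ \|Q_{i,\ell}(\tr_{>\ell}U_{i+1})Q_{i,\ell}\|\}\big\rceil .
\]
Let $S_{i,\ell}$ be the corresponding supremum. It depends on $G$ and the class, but not on $\rho$. Part (a) gives $\sum_\ell s_{i,\ell}=\tO(nd2^i)$, so $\E\sum_\ell S_{i,\ell}=\tO(nk+ndr)=\tO(ndr)$. By part (b) and the Cauchy--Schwarz inequality,
\[
|\langle G,Y_0\rangle|\le\|G^\dagger\Psi\rho^{1/2}\|_F\le\|G^\dagger\Pi_0\|+\sum_{i<J}\sum_\ell\sqrt{6t_{i,\ell}S_{i,\ell}}\le\|G^\dagger\Pi_0\|+\sum_{i<J}\Big(12\sum_\ell S_{i,\ell}\Big)^{1/2}.
\]
The operator $\Pi_0$ is a contraction of rank $\tO(nd)$, so $\E\|G^\dagger\Pi_0\|=\tO(\sqrt{k+nd})$. Thus $\E\sup_\rho|\langle G,Y_0\rangle|=\tO(\sqrt{ndr})$. Sudakov's inequality (F1) covers the matrices $Y_0$ by $\exp(\tO(ndr/\epsilon^2))$ balls of radius $\epsilon$. \hfill$\square$

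\section{Stable recovery and its optimality}\label{sec:recovery}

\subsection{Recovery from Haar random measurements}

Let $\phi_1,\dots,\phi_N$ be the outcomes of $N$ single-shot Haar random measurements of $\rho^\star\in\Sr$. Fix an $(\epsilon/5)$-net $\mathbb N\subset\Sr$ of least size, and define
\begin{equation}\label{eq:est}
\widehat\rho=\arg\min_{\rho\in\mathbb N}\|\rho-\bar\rho\|_F,\qquad\bar\rho=\frac1N\sum_{j=1}^N\big((d^n+1)\phi_j\phi_j^\dagger-I\big).
\end{equation}
The estimate is itself a physical state with bond dimension at most $r$.

\begin{theorem}\label{thm:upper}
For $\epsilon,\delta\in(0,1)$ and every $\rho^\star\in\Sr$, the estimator \eqref{eq:est} achieves $\|\widehat\rho-\rho^\star\|_F\le\epsilon$ with probability at least $1-\delta$ using
\[
N=\tO\Big(\min\Big\{\frac{ndr}{\epsilon^4},\frac{nd^2r^2}{\epsilon^2}\Big\}\Big)+O\Big(\frac{\log(1/\delta)}{\epsilon^2}\Big)
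\]
copies.
\end{theorem}

The proof is in Appendix \ref{app:upper}.

\subsection{A matching lower bound}

\begin{theorem}\label{thm:lower}
There is a universal $\epsilon_0>0$ with the following property. Let $r\ge8$, $n\ge1+\log_2r$ and $\epsilon\le\epsilon_0$. Suppose that an adaptive single-copy protocol uses $N$ copies and recovers every state in $\Sr$ to Frobenius error $\epsilon$ with probability at least $2/3$. Then
\[
N\gtrsim\frac{nr}{\epsilon^2\log r}\,\max\big\{\min\{\epsilon^{-2},r\},\ d\min\{\epsilon^{-2},\sqrt r\}\big\}.
\]
\end{theorem}

The proof is in Appendix \ref{app:lower}. Up to logarithms, the first term matches Theorem \ref{thm:upper} for bounded $d$, and the second matches it for every $d$ when $\epsilon\ge r^{-1/4}$. For qubits the condition on $n$ is mild, since $\Sr$ contains all states once $r\ge2^n$.

There is also a consequence for the trace norm. If $\rho^\star$ has rank $\kappa$, then $\|\widehat\rho-\rho^\star\|_1\le2\sqrt\kappa\|\widehat\rho-\rho^\star\|_F$ \cite{Coles}. So $\tO(ndr\kappa^2)$ copies achieve any constant trace-norm error, compared with $\tO(nd^2r^2\kappa)$ in \cite{QJ2}.

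\section{Discussion and Conclusion}

Positivity leaves the dimension of the set of MPOs essentially unchanged, but shrinks the set at every Frobenius scale well above $(dr)^{-1/2}$. For qubits this determines the single-copy sample complexity up to logarithms. Three limitations remain.

{\bf Large local dimension.} When $d$ grows and $\epsilon<r^{-1/4}$, our bounds can differ by a factor of up to $d^2$. We have also not optimized the powers of the logarithms.

{\bf Efficiency.} The result is statistical. The net in \eqref{eq:est} is exponentially large, and Haar random bases are costly to implement. We do not know whether the PSD-constrained least-squares estimator of \cite{QJGWZ} attains the same rate.

{\bf Choice of norm.} As in \cite{QJGWZ,QJ2,PCS}, the error is absolute. The guarantee is informative only for states whose purity is at least of order $\epsilon^2$.

\appendices

\section{Peeling off heavy directions}\label{app:peel}

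For every subspace $Q$, fix a $1/4$-net of its unit sphere with at most $81^{\rank Q}$ points. For Hermitian $M$, the norm $\|QMQ\|$ is at most twice the maximum of $|v^\dagger Mv|$ over this net. A \emph{peeling step} replaces $Q$ by $Q-vv^\dagger$, where $v$ is in the net of $Q$. From a given projector of rank at most $s$, at most $\exp(O(sy))$ projectors can be reached in at most $y$ steps.

\begin{lemma}\label{lem:peel}
Let $K$ be a projector and $M$ a PSD operator on $A$.
\begin{enumerate}
\item[(i)] If $\tr M\le\nu$ and $y>0$, then at most $y$ steps from $K$ give a projector $Q$ with $\|QMQ\|\le2\nu/y$.
\item[(ii)] Let $\rho$ be a state on $A\otimes B$ with $\osr(\rho)\le r$, and let $\chi\ge1$. Then $O(\chi\log(n\chi))$ steps from $K$ give a projector $Q$ such that, with $\beta=\tr_A(Q\rho)+\rho_B/n$ and $t=\tr\beta$,
\begin{equation}\label{eq:peel}
Q\rho Q\preceq\frac{2r}\chi\,Q\otimes\beta,\qquad\|Q\rho_AQ\|\le\frac{2t}\chi,\qquad\|QMQ\|\le\frac2\chi\Big(\tr(QM)+\frac{\tr M}n\Big).
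\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Remove net vectors with $v^\dagger Mv>\nu/y$ for as long as one exists. Each step lowers $\tr(QM)$ by more than $\nu/y$.

(ii) By \eqref{eq:schmidt}, the left factors of $\rho$ span a real space $\mathcal V$ of Hermitian matrices with $\dim\mathcal V\le r$. Let $\gamma=1/(n^2\chi)$, and equip $\mathcal V$ with the quadratic form $\|QXQ\|_F^2+\gamma\|X\|_F^2$, where $Q$ is the current projector. Let $(C_\alpha)$ be an orthonormal basis for this form, and put $\Lambda=\sum_\alpha(QC_\alpha Q)^2$. Remove a net vector $v$, and recompute $\Lambda$, for as long as one of the following holds:
\[
v^\dagger\Lambda v>\frac r\chi,\qquad v^\dagger\rho_Av>\frac{\tr(Q\rho_A)+1/n}\chi,\qquad v^\dagger Mv>\frac{\tr(QM)+\tr M/n}\chi .
\]

The quantity $\tr(QM)+\tr M/n$ never increases, and varies by a factor of at most $n+1$. A step of the third kind multiplies it by at most $1-1/\chi$. So there are at most $\chi\log(n+1)$ such steps, and likewise for the second kind.

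The quadratic form also never increases, and its determinant varies by a factor of at most $(1+1/\gamma)^r$. In the basis $(C_\alpha)$ its Gram matrix is the identity. Removing $v$ lowers the trace of this matrix by at least $\sum_\alpha\|QC_\alpha v\|^2=v^\dagger\Lambda v$. Since $\det\Sigma\le e^{\tr(\Sigma-I)}$ for $\Sigma\succeq0$, a step of the first kind multiplies the determinant by at most $e^{-r/\chi}$. So there are at most $\chi\log(1+1/\gamma)$ such steps.

On termination, the last two inequalities in \eqref{eq:peel} hold and $\|\Lambda\|\le2r/\chi$. Expanding in the basis $(C_\alpha)$ gives
\[
\rho=\sum_\alpha C_\alpha\otimes\tr_A[(QC_\alpha Q+\gamma C_\alpha)\rho].
\]
The map $\Phi(X\oplus Y)=\tr_A[(QX^\top Q+Y^\top/n)\rho]$ is completely positive because $\rho\succeq0$, and $\Phi(I)=\beta$. With $X_\alpha=QC_\alpha Q$ and $Y_\alpha=n\gamma C_\alpha$, we have
\[
Q\rho Q=(\mathrm{id}\otimes\Phi)\Big(\sum_\alpha X_\alpha\otimes(X_\alpha\oplus Y_\alpha)^\top\Big).
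\]
Here $\|\sum X_\alpha^2\|\le2r/\chi$. Also $\|\sum Y_\alpha^2\|\le n^2\gamma r=r/\chi$, because $\gamma\|C_\alpha\|_F^2\le1$. By (F6), the argument of $\mathrm{id}\otimes\Phi$ is at most $(2r/\chi)Q\otimes I$. This proves the first inequality in \eqref{eq:peel}.
\end{proof}

\section{Proof of Proposition \ref{prop:cut}}\label{app:cut}

In this appendix $\tO$ hides a power of $\log(2sr)$. We first work on $\C^s\otimes\C^s$, and then reduce the general case to this one.

\subsection{Covering away from a few directions}

\begin{lemma}\label{lem:basic}
Let $1/4\le y\le s$, $0<t\le2$ and $\theta\ge1/(2s^2)$. The PSD operators on $\C^s\otimes\C^s$ with trace at most $t$ and operator Schmidt rank at most $4r$ can be partitioned into $\exp(\tO(sy+srt/(y\theta)))$ cells with the following property. Each cell has a projector $E=E_A\otimes E_B$, where $E_A$ and $E_B$ have corank at most $y$, such that $\|E(\sigma-\sigma')E\|\le\theta$ for all $\sigma,\sigma'$ in the cell.
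\end{lemma}

\begin{proof}
Start with a single cell, $E=I$ and the bound $\eta=t$ in place of $\theta$. While $\eta>\theta$, we refine the cells and halve $\eta$. This takes at most $q=\lceil\log_2(4s^2)\rceil$ rounds.

In a current cell, fix a representative $\sigma_0$ and put $W=E(\sigma-\sigma_0)E$. Then $\osr(W)\le8r$ and $\|W\|_F^2\le\|W\|_1\|W\|\le2t\eta$. So the sums in \eqref{eq:schmidt} are at most $\nu:=4\sqrt{rt\eta}$. Apply Lemma \ref{lem:peel}(i), with parameter $y/q$, to $(E_A,\sum a_\alpha^2)$ and to $(E_B,\sum b_\alpha^2)$. Split the cell according to the resulting projector $E'=E_A'\otimes E_B'$. There are $\exp(O(sy))$ possibilities.

With independent uniform signs $\xi_\alpha$, put
\[
a=\sum_\alpha\xi_\alpha E_A'a_\alpha E_A',\qquad b=\sum_\alpha\xi_\alpha E_B'b_\alpha E_B'.
\]
Then $\E\,a\otimes b=E'WE'$, and orthogonality gives $\|a\|_F^2,\|b\|_F^2\le\nu$. Both series have variance parameter at most $v=2\nu q/y$. Put $\mu^2=2v\log(64s\nu/\eta)$, so that $v\le\mu^2=\tO(v)$. By (F2), $\max\{\|a\|,\|b\|\}>\mu$ with probability at most $\eta/(16\nu)$. Hence $E'WE'$ is within spectral distance $\eta/16$ of
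\[
\mathcal K=\operatorname{conv}\{a\otimes b:a,b\in\mathcal B\},\qquad\mathcal B=\{a=a^\dagger:\ \|a\|_F^2\le\nu,\ \|a\|\le\mu\}.
\]

We now cover $\mathcal K$ in the spectral norm. By (F1), $\mathcal B$ contains a $2^{-p}\mu$-net of log-size $O(s\nu4^p/\mu^2)=O(sy4^p)$. Let $\pi_p$ map to a nearest point of this net, with $\pi_0=0$, and put $a^{(p)}=\pi_pa-\pi_{p-1}a$. Take the least $\bar p\ge1$ with $2^{1-\bar p}\mu^2\le\eta/16$. Then $\bar p=\tO(1)$, and $a\otimes b$ is within $\eta/16$ of $\sum_{p,p'=1}^{\bar p}a^{(p)}\otimes b^{(p')}$.

For fixed $(p,p')$, these terms have norm at most $9\mu^22^{-p-p'}$ and lie in a set of log-size $O(sy(4^p+4^{p'}))$. By (F3), the convex hull of this set has a cover of radius $\eta/(8\bar p^2)$ and log-size
\[
\tO\Big(\frac{\mu^44^{-p-p'}}{\eta^2}\,sy\,(4^p+4^{p'})\Big)=\tO\Big(\frac{s\nu^2}{y\eta^2}\Big)=\tO\Big(\frac{srt}{y\eta}\Big).
\]
Adding the $\bar p^2$ covers gives a cover of $\mathcal K$ of radius $3\eta/16$. Thus each $E'WE'$ is within $\eta/4$ of one of its centers. Split the cell according to this center. In each new cell, $\|E'(\sigma-\sigma')E'\|\le\eta/2$. The coranks grow by at most $y/q$ in each round, which completes the proof.
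\end{proof}

\subsection{Covering the range of a flat operator}

The directions discarded in Lemma \ref{lem:basic} carry little trace when $\sigma$ is flat, so they can be treated recursively.

\begin{lemma}\label{lem:range}
Let $1\le\chi\le s$ and $1/(2s^2)\le\theta\le r/\chi^2$. There are $\exp(\tO(sr/(\chi\theta)))$ projectors of rank at most $4/\theta$ such that every $\chi$-flat $\sigma$ on $\C^s\otimes\C^s$ satisfies $\|P^\perp\sigma^{1/2}\|^2=\tO(\theta)$ for one of them, $P$.
\end{lemma}

\begin{proof}
Let $y_j=2^{-j}\chi$ and $h=\lfloor\log_2\chi\rfloor$. We refine a partition of the flat operators in rounds $j=0,\dots,h$. At the start of round $j$, each cell has projectors $H_j,H_j'$ on the two factors. Initially $H_0=H_0'=I$, and for $j\ge1$ their ranks will be at most $y_j$. Put $Z_j=I-H_j^\perp\otimes H_j'^\perp$.

The operator $Z_j\sigma Z_j$ has operator Schmidt rank at most $4r$. Its trace is at most $t_j=2y_j/\chi$: this is clear for $j=0$, and otherwise follows from $Z_j\preceq H_j\otimes I+I\otimes H_j'$ and flatness. Apply Lemma \ref{lem:basic} to these operators with $t=t_j$ and $y=y_j/4$. Since $sy\le s\chi\le sr/(\chi\theta)$, each cell splits into $\exp(\tO(sr/(\chi\theta)))$ cells.

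In a new cell, let $E_j=E_A\otimes E_B$ be its projector and $\sigma_0$ a representative. Let $P_j$ be the spectral projector of $E_jZ_j\sigma_0Z_jE_j$ for eigenvalues above $\theta$. Throughout the cell,
\[
\rank P_j\le t_j/\theta,\qquad\|P_j^\perp E_jZ_j\sigma^{1/2}\|^2\le2\theta .
\]
Define the subspace $H_{j+1}=H_j(\ker E_A)+H_j^\perp(\ker E_A)$, and define $H_{j+1}'$ likewise. Then $H_{j+1}$ has rank at most $y_{j+1}$, contains $\ker E_A$, and commutes with $H_j$. Hence $Z_{j+1}^\perp\preceq E_j$, and $Z_{j+1}$ commutes with $Z_j$. It follows that
\[
Z_j=Z_{j+1}^\perp E_jZ_j+Z_jZ_{j+1}.
\]
We have $Z_0=I$, and $Z_{h+1}=0$ because $y_{h+1}<1$. Iterating gives $I=\sum_{j=0}^hC_jE_jZ_j$, where the contractions $C_j=Z_0\cdots Z_{j-1}Z_{j+1}^\perp$ are constant on each final cell. Let $P$ be the span of the ranges of the $C_jP_j$. Then $\rank P\le\sum_jt_j/\theta\le4/\theta$ and $\|P^\perp\sigma^{1/2}\|\le(h+1)\sqrt{2\theta}$.
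\end{proof}

\subsection{The standard Gaussian case}

For an $s^2\times k$ matrix $G$, let $S(G)$ be the supremum of $\tr(G^\dagger\sigma G)$ over $\chi$-flat $\sigma$ on $\C^s\otimes\C^s$. Suppose first that $G$ is standard Gaussian.

Let $\theta_q=2^{-q}r/\chi^2$, and let $\bar q=\tO(1)$ be the first index with $\theta_{\bar q}\le s^{-2}$. Given $\sigma$, let $\bar P_q$ be the span of its projectors from Lemma \ref{lem:range} at the levels $\theta_1,\dots,\theta_q$, with $\bar P_0=0$. Then $\|\bar P_q^\perp\sigma^{1/2}\|^2=\tO(\theta_q)$, where for $q=0$ we use $\|\sigma\|\le r/\chi^2$. Moreover, $\bar P_q$ has rank at most $8/\theta_q$ and takes $\exp(\tO(sr/(\chi\theta_q)))$ values. Since $\E e^{\|PG\|_F^2/2}=2^{k\rank P}$, we get
\[
\E\max_{\bar P_q}\|\bar P_qG\|_F^2=\tO\big((k+sr/\chi)/\theta_q\big).
\]
The identity $I=\sum_{q=1}^{\bar q}\bar P_q\bar P_{q-1}^\perp+\bar P_{\bar q}^\perp$ gives
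\[
\|G^\dagger\sigma^{1/2}\|_F\le\sum_{q=1}^{\bar q}\|\bar P_qG\|_F\|\bar P_{q-1}^\perp\sigma^{1/2}\|+\|G\|_F\|\bar P_{\bar q}^\perp\sigma^{1/2}\|.
\]
As $\E\|G\|_F^2=s^2k$, we conclude that $\E S(G)=\tO(k+sr/\chi)$.

The function $S$ is convex and homogeneous of degree two. Adding an independent Gaussian matrix and using Jensen's inequality therefore shows that, for independent columns of any covariance $T'$,
\begin{equation}\label{eq:std}
\E S(G)\le\|T'\|\cdot\tO(k+sr/\chi).
\end{equation}

\subsection{Compressing the second factor}

Now let $A,B,T,G$ be as in Proposition \ref{prop:cut}, and embed $A$ in $\C^s$. Let $\Gamma:B\to\C^s$ have independent $\mathcal{CN}(0,1/s)$ entries and rows $\gamma_1,\dots,\gamma_s$, so that $\E\,\Gamma^\dagger\Gamma=I$. Fix a flat $\sigma$ and put $\sigma'=\Gamma\sigma\Gamma^\dagger$. We apply (F4), with $D=s^2$, to four Gaussian matrices:
\[
\begin{array}{c|c|c|c|c}
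Y&YY^\dagger&\E\,YY^\dagger&\E\,Y^\dagger Y&\mu\\\hline
\Gamma T^{1/2}&\Gamma T\Gamma^\dagger&\tr_BT\otimes I/s&T&1\\
\Gamma\sigma^{1/2}&\sigma'&\sigma_A\otimes I/s&\sigma&r/\chi^2\\
\Gamma\sigma_B^{1/2}&\sigma'_B&(\tr\sigma)I/s&\sigma_B&1/\chi\\
{[\gamma_1\sigma^{1/2}\ \cdots\ \gamma_s\sigma^{1/2}]}&\sigma'_A&\sigma_A&I_s\otimes\sigma/s&1/\chi
\end{array}
\]
The first row gives $\E\|\Gamma T\Gamma^\dagger\|\lesssim\log(2s)$. The other rows, together with $\E\tr\sigma'\le1$, show that
\[
\lambda=\max\{\tr\sigma',\ \chi\|\sigma_A'\|,\ \chi\|\sigma_B'\|,\ \chi^2\|\sigma'\|/r\}
\]
satisfies $\E\lambda\lesssim\log(2s)$. Since $\sigma'$ is $\lambda$ times a $\chi$-flat operator,
\[
\|G^\dagger\sigma^{1/2}\|_F\le\E_\Gamma\|(\Gamma G)^\dagger\Gamma\sigma^{1/2}\|_F\le\E_\Gamma\sqrt{\lambda S(\Gamma G)}\lesssim\sqrt{\log(2s)\,\E_\Gamma S(\Gamma G)}.
\]
The last expression does not depend on $\sigma$. Square, take the supremum over $\sigma$, and average over $G$. Conditionally on $\Gamma$, the bound \eqref{eq:std} applies to $\Gamma G$ with $T'=\Gamma T\Gamma^\dagger$. This proves Proposition \ref{prop:cut}. \hfill$\square$

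\section{Proof of Proposition \ref{prop:chain}}\label{app:chain}

We use the following form of the inequality of \cite{LKH} to compare two different cuts.

\begin{lemma}\label{lem:three}
Let $X$ act on $B\otimes C$ and $Y$ on $A\otimes B$. For $z,z'\in A\otimes B\otimes C$,
\[
|z^\dagger XYz'|^2\le\big(z^\dagger\tr_B(YY^\dagger)z\big)\big(z'^\dagger\tr_B(X^\dagger X)z'\big).
\]
\end{lemma}

\begin{proof}
Expand in a basis of $B$. The blocks $X_{ij}$ act on $C$ and the blocks $Y_{jl}$ act on $A$, so they commute. Hence $z^\dagger XYz'=\sum_{i,j,l}\langle Y_{jl}^\dagger z_i,X_{ij}z_l'\rangle$. Now apply the Cauchy--Schwarz inequality.
\end{proof}

\subsection{Construction}

{\it One sweep from the right.} Put $R_n=1$. For $m=n,\dots,1$, apply Lemma \ref{lem:peel}(ii) with $A$ the sites $\ge m$, $K=I_d\otimes R_m$, $M=0$ and scale $\bchi$. Call the output $(Q_m',\alpha_m,t_m')$, and put $R_{m-1}=K-Q_m'$. Then $R_\ell$ acts on the sites $>\ell$ and has rank $\tO(\bchi)$. On the whole chain, the $Q_m'$ are mutually orthogonal and $R_\ell^\perp=\sum_{m>\ell}Q_m'$. Thus $\sum_mt_m'\le2$, and
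\begin{equation}\label{eq:right}
\alpha_m=\tr_{\ge m}(Q_m'\rho)+\frac{\rho_{<m}}n,\qquad Q_m'\rho Q_m'\preceq\frac{2r}{\bchi}\,\alpha_m\otimes Q_m',\qquad\|Q_m'\rho_{\ge m}Q_m'\|\le\frac{2t_m'}{\bchi}.
\end{equation}

{\it One sweep from the left at each scale.} We treat $i=J,\dots,0$ in this order, starting from $U_{J+1}=0$. Write $\chi=2^i$, and omit the index $i$ from objects attached to a cut. Put $L_0=1$. For $\ell=1,\dots,n$, apply Lemma \ref{lem:peel}(ii) with $A$ the sites $\le\ell$, $K=L_{\ell-1}\otimes I_d$, $M=\tr_{>\ell}U_{i+1}$ and scale $\chi$. Call the output $(Q_\ell,\beta_\ell,t_\ell)$, and put $L_\ell=K-Q_\ell$. Then $\rank L_\ell=\tO(\chi)$, and $I=L_n+\sum_\ell Q_\ell$ is an orthogonal decomposition. Thus $\sum_\ell t_\ell\le2$, and
\begin{equation}\label{eq:left}
\beta_\ell=\tr_{\le\ell}(Q_\ell\rho)+\frac{\rho_{>\ell}}n,\qquad Q_\ell\rho Q_\ell\preceq\frac{2r}\chi\,Q_\ell\otimes\beta_\ell,\qquad\|Q_\ell\rho_{\le\ell}Q_\ell\|\le\frac{2t_\ell}\chi .
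\end{equation}

{\it The heavy directions of $\beta_\ell$.} We remove these separately inside and outside $R_\ell$. Lemma \ref{lem:peel}(i), with $K=R_\ell$ and $y=\chi$, removes a subspace $H_\ell\subset R_\ell$ of rank at most $\chi$ such that $\|(R_\ell-H_\ell)\beta_\ell(R_\ell-H_\ell)\|\le2t_\ell/\chi$. Let $O_\ell$ be the spectral projector of $R_\ell^\perp\beta_\ell R_\ell^\perp$ for eigenvalues above $t_\ell/\chi$. Put $F_\ell=I-H_\ell-O_\ell$. By (F6),
\begin{equation}\label{eq:light}
\|F_\ell\beta_\ell F_\ell\|\le3t_\ell/\chi .
\end{equation}
Finally, define three projectors that sum to the identity:
\[
U_i=L_n+\sum_\ell Q_\ell\otimes H_\ell,\qquad\mathcal O_i=\sum_\ell Q_\ell\otimes O_\ell,\qquad\mathcal F_i=\sum_\ell Q_\ell\otimes F_\ell .
\]

\subsection{Proof of (a), (b) and (d)}

The rank bounds in (a) follow from $\rank Q_\ell\le d\rank L_{\ell-1}$. Summing the last inequality in \eqref{eq:peel} over $\ell$ bounds the sum in (a) by $4\rank U_{i+1}/\chi=\tO(nd\chi)$.

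For (b), the operator $\sigma_\ell=(Q_\ell\otimes F_\ell)\rho(Q_\ell\otimes F_\ell)$ has operator Schmidt rank at most $r$ at cut $\ell$, and trace at most $t_\ell$. By \eqref{eq:left} and \eqref{eq:light}, its two marginals have norms at most $2t_\ell/\chi$ and $3t_\ell/\chi$, and $\|\sigma_\ell\|\le6rt_\ell/\chi^2$.

For (d), the projectors $U_i$ and $Q_{i,\ell}$ are determined by the peeling steps, and do not involve the $O_\ell$. There are $O(nJ)$ applications of Lemma \ref{lem:peel}. Each takes $\tO(\bchi)$ steps from a projector of rank $\tO(d\bchi)$ that is determined by the earlier steps.

\subsection{Proof of (c)}

We first show that the heavy directions outside the right sweep are negligible:
\begin{equation}\label{eq:out}
\|\mathcal O_i\rho\,\mathcal O_i\|\le64r/\bchi^2\qquad\text{for every }i.
\end{equation}
Put $Q'=\sum_mQ_m'$ and $\Omega=\sum_m(\alpha_m/t_m')^{1/2}\otimes Q_m'$. The terms of $\Omega$ have orthogonal supports, so (F6) and \eqref{eq:right} give $Q'\rho Q'\preceq(4r/\bchi)\Omega^2$. Since $O_\ell\preceq R_\ell^\perp$, we have $\mathcal O_i\preceq Q'$. It therefore suffices to prove $\|\mathcal O_i\Omega\|\le4/\sqrt{\bchi}$.

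Fix unit vectors $z,z'$. We have $O_\ell Q_m'=0$ for $m\le\ell$, so only pairs $\ell<m$ contribute to $z^\dagger\mathcal O_i\Omega z'$. For such a pair, let $\tr_{(\ell,m)}$ denote the trace over the sites strictly between $\ell$ and $m$, and put
\[
a_{\ell m}=z^\dagger Q_\ell\,\tr_{(\ell,m)}(\alpha_m)\,Q_\ell z,\qquad b_{\ell m}=z'^\dagger Q_m'\,\tr_{(\ell,m)}(\beta_\ell)\,Q_m'z'.
\]
From $O_\ell\preceq(\chi/t_\ell)R_\ell^\perp\beta_\ell R_\ell^\perp$ and $Q_m'\preceq R_\ell^\perp$, we get $Q_m'O_\ell Q_m'\preceq(\chi/t_\ell)Q_m'\beta_\ell Q_m'$. Apply Lemma \ref{lem:three} to $X=O_\ell$, $Y=\alpha_m^{1/2}$ and the vectors $Q_\ell z$ and $Q_m'z'$. This yields
\[
|z^\dagger\mathcal O_i\Omega z'|\le\sum_{\ell<m}\sqrt{\frac{\chi\,a_{\ell m}b_{\ell m}}{t_\ell t_m'}}\le\sqrt\chi\,\Big(\sum_{\ell<m}\frac{a_{\ell m}}{t_\ell}\Big)^{1/2}\Big(\sum_{\ell<m}\frac{b_{\ell m}}{t_m'}\Big)^{1/2}.
\]
Orthogonality of the $Q_m'$, and of the $Q_\ell$, gives
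\[
\sum_{m>\ell}\tr_{(\ell,m)}\alpha_m\preceq2\rho_{\le\ell},\qquad\sum_{\ell<m}\tr_{(\ell,m)}\beta_\ell\preceq2\rho_{\ge m}.
\]
By \eqref{eq:left} and \eqref{eq:right}, it follows that $\sum_ma_{\ell m}\le(4t_\ell/\chi)\|Q_\ell z\|^2$ and $\sum_\ell b_{\ell m}\le(4t_m'/\bchi)\|Q_m'z'\|^2$. The two sums in parentheses are thus at most $4/\chi$ and $4/\bchi$. This proves \eqref{eq:out}.

At the top scale, (F6) and the bound on $\|\sigma_\ell\|$ give $\|\mathcal F_J\rho\mathcal F_J\|\le12r/\bchi^2$. Telescoping $\Pi_{i+1}=\Pi_i+\Pi_{i+1}\mathcal O_i+\Pi_{i+1}\mathcal F_i$ gives
\[
I-\Psi=\mathcal F_J+\mathcal O_J+\sum_{i<J}\Pi_{i+1}\mathcal O_i .
\]
Hence $\|(I-\Psi)\rho^{1/2}\|\le(\sqrt{12}+8(J+1))\sqrt r/\bchi$, which proves (c). \hfill$\square$

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}

Put $D=d^n$. Let $\Delta$ be Hermitian and traceless with $\|\Delta\|_F=1$ and eigenvalues $\lambda_j$, and put $\xi=(D+1)\phi^\dagger\Delta\phi$. For a standard complex Gaussian vector $g$, the variable $g^\dagger\Delta g$ is distributed as $\sum_j\lambda_j(|g_j|^2-1)$, so its $L^p$ norm is $O(p)$. The direction of $g$ is uniform and independent of its length, and $\E\|g\|^{2p}\ge D^p$. Hence $\xi$ has $L^p$ norm $O(p)$ when $\phi$ is uniform.

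The true density $D\phi^\dagger\rho^\star\phi$ has second moment at most $2$. By the Cauchy--Schwarz inequality, $\xi$ also has $L^p$ norm $O(p)$ under the true distribution. Bernstein's inequality \cite[Thm.~2.8.1]{Vershynin} now gives, for $\epsilon'=\epsilon/5$,
\[
\mathbb P\big(\langle\Delta,\bar\rho-\rho^\star\rangle>\epsilon'\big)\le2e^{-cN\epsilon^2}.
\]

Choose $\rho_0\in\mathbb N$ within $\epsilon'$ of $\rho^\star$. Take a union bound over the normalized differences $\rho-\rho_0$ with $\rho\in\mathbb N\setminus\{\rho_0\}$. If $N\ge\log(2|\mathbb N|/\delta)/(c\epsilon^2)$, then with probability at least $1-\delta$, the optimality of $\widehat\rho$ gives
\[
\|\widehat\rho-\rho_0\|_F^2\le2\langle\widehat\rho-\rho_0,\bar\rho-\rho_0\rangle\le4\epsilon'\|\widehat\rho-\rho_0\|_F .
\]
Thus $\|\widehat\rho-\rho^\star\|_F\le5\epsilon'=\epsilon$. Theorem \ref{thm:cover} bounds $\log|\mathbb N|$. \hfill$\square$

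\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

\begin{lemma}\label{lem:sub}
Let $2\le d'\le d$ and $b\ge1$ be integers with $w:=2\lceil\log_2b\rceil+1\le n$. There is a subspace $\mathcal W$ of dimension $\lfloor n/w\rfloor(d'-1)b^2$ such that every state of rank at most $k$ supported on $\mathcal W$ has bond dimension at most
\begin{equation}\label{eq:bond}
1+b^2+2k+2\min\{kb,(d'-1)b^2\}.
\end{equation}
\end{lemma}

\begin{proof}
Fix a set of $b$ binary strings of length $\lceil\log_2b\rceil$ that includes the zero string. A \emph{word} is a string $(u,c,v)$ with $u,v$ in this set and $c\in\{1,\dots,d'-1\}$. Mark $\lfloor n/w\rfloor$ consecutive blocks of $w$ sites, starting at the left end. Let $\mathcal W$ be spanned by the basis strings that equal a word on one block and are zero elsewhere. These strings are distinct because $c\ne0$.

Cuts after the last block have operator Schmidt rank one. By symmetry, it suffices to consider a cut between the left edge of a block and its central site. Write the state as $\sum_{j\le k}z_jz_j^\dagger$, and split $z_j=z_j^-+z_j^0+z_j^+$ according to whether the word lies before, in, or after this block.

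Across the cut, $z_j^-$ is a product vector whose right factor is the zero string, and $z_j^+$ is a product vector whose left factor is the zero string. Also $z_j^0\in A\otimes B$ for fixed spaces with $\dim A\le b$ and $\dim B\le(d'-1)b^2$, where $A$ contains the zero string. We bound the operator Schmidt rank by grouping the terms of the state:
\begin{itemize}
\item The terms of type $(-,-)$ contribute at most $1$.
\item The terms involving only $0$ and $+$ have left factors acting on $A$, and contribute at most $b^2$ in total.
\item The types $(-,+)$ and $(+,-)$ contribute at most $k$ each.
\item The types $(-,0)$ and $(0,-)$ contribute at most $\min\{kb,\dim B\}$ each.
\end{itemize}
Adding these gives \eqref{eq:bond}.
\end{proof}

We use two choices of parameters. In both, $w\le1+\log_2r\le n$, and \eqref{eq:bond} is at most $r$ whenever $k\le k_0$.
\begin{itemize}
\item Take $d'=\min\{d,\lfloor r/4\rfloor\}$, $b=\lfloor\sqrt{r/(4d')}\rfloor$ and $k_0=(d'-1)b^2$. Then \eqref{eq:bond} is at most $4d'b^2$. Here $k_0\ge r/32$ and $\dim\mathcal W\gtrsim nr/\log r$.
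\item Take $d'=d$ and $k_0=b=\lfloor\sqrt{r/6}\rfloor$. Then \eqref{eq:bond} is at most $6b^2$. Here $k_0\gtrsim\sqrt r$ and $\dim\mathcal W\gtrsim ndr/\log r$.
\end{itemize}
In both cases $\dim\mathcal W\ge\max\{2,k_0\}$. Let $\eta_0$ be the constant in (F7). Put $\epsilon_0=\eta_0/\sqrt8$ and $k=\min\{k_0,\lfloor\epsilon_0^2/\epsilon^2\rfloor\}$.

Every state of rank at most $k$ on $\mathcal W$ belongs to $\Sr$. Run the given protocol on such a state, and replace its output by a Frobenius-nearest state of rank at most $k$ on $\mathcal W$. With probability at least $2/3$, the new Frobenius error is at most $2\epsilon$. The trace-norm error is then at most $\eta=\sqrt{8k}\,\epsilon\le\eta_0$. By (F7), $N\gtrsim k\dim\mathcal W/\epsilon^2$. The two choices of parameters give the two terms in the theorem. \hfill$\square$

\section{Auxiliary Materials}\label{app:aux}

\begin{enumerate}
\item[(F1)] {\it Sudakov and dual Sudakov inequalities} \cite[Sec.~3.3]{LT}. Let $g$ be a standard Gaussian vector in a Euclidean space. A bounded set $\mathcal Y$ is covered by $\exp(C(\E\sup_{y\in\mathcal Y}\langle g,y\rangle)^2/\delta^2)$ Euclidean balls of radius $\delta$. For any norm $\|\cdot\|_*$, the Euclidean unit ball is covered by $\exp(C(\E\|g\|_*)^2/\delta^2)$ balls of radius $\delta$ in that norm. For $s\times s$ Hermitian matrices with the spectral norm, $\E\|g\|\lesssim\sqrt s$.

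\item[(F2)] {\it Matrix Rademacher series} \cite{Tropp}. If the $a_\alpha$ are $s\times s$ Hermitian matrices with $\|\sum a_\alpha^2\|\le v$, then $\mathbb P(\|\sum\xi_\alpha a_\alpha\|>\mu)\le2se^{-\mu^2/(2v)}$.

\item[(F3)] {\it Maurey's method} \cite{Carl}. Let $\mathcal Z$ be a finite set of $D\times D$ Hermitian matrices of norm at most $\mu$. Its convex hull is covered by $\exp(C(\mu/\delta)^2\log(2D)\log|\mathcal Z|)$ spectral-norm balls of radius $\delta$. Indeed, by symmetrization and (F2), an average of $m$ independent samples approximates a convex combination with expected error $O(\mu\sqrt{\log(2D)/m})$. One ball suffices if $\delta\ge\mu$.

\item[(F4)] {\it Gaussian matrices.} Let $Y$ be a centered Gaussian matrix with $\|\E\,YY^\dagger\|,\|\E\,Y^\dagger Y\|\le\mu$ and $\E\|Y\|_F^2\le D\mu$, where $D\ge1$. Then $\E\|Y\|^2\lesssim\mu\log(2D)$. Indeed, the noncommutative Khintchine inequality \cite{LPP} bounds the $L^p$ norm of the Schatten $p$-norm of $Y$ by $C\sqrt{p\mu}\,D^{1/p}$, and we take $p=2+\log D$.

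\item[(F5)] {\it Araki--Yamagami inequality} \cite{AY}. $\|(YY^\dagger)^{1/2}-(Y'Y'^\dagger)^{1/2}\|_F\le\sqrt2\|Y-Y'\|_F$.

\item[(F6)] {\it Cauchy--Schwarz inequalities.} For Hermitian matrices, $\|\sum X_\alpha\otimes Y_\alpha\|^2\le\|\sum X_\alpha^2\|\,\|\sum Y_\alpha^2\|$. If $\sigma\succeq0$, the $P_j$ are mutually orthogonal projectors with sum $P$, and $t_j>0$, then $\|P\sigma P\|\le\sum_j\|P_j\sigma P_j\|$ and $P\sigma P\preceq(\sum_jt_j)\sum_jP_j\sigma P_j/t_j$.

\item[(F7)] {\it Low-rank tomography} \cite[Thm.~1.1 with $t=1$]{NZ}. There are universal $c,\eta_0>0$ such that the following holds for $D\ge2$, $1\le k\le D$ and $0<\eta\le\eta_0$. An adaptive single-copy protocol that estimates every state of rank at most $k$ on $\C^D$ to trace-norm error $\eta$, with probability at least $2/3$, uses at least $cDk^2/\eta^2$ copies.
\end{enumerate}

\end{document}
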